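# Pointwise Variation in Constrained Online Learning: Tight Limits on Keeping Pace with the Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Yan, and Liu (2025) bounded the hard constraint violation in online convex optimization by the variation $\sum_t\max_x|g_t(x)-g_{t-1}(x)|$ of the constraints. We determine how much of this guarantee survives under the *pointwise* variation $W=\max_x\sum_t|g_t(x)-g_{t-1}(x)|$. For Lipschitz convex functions on a high-dimensional Euclidean ball, with benchmark path length $P$, the minimax hard violation is
$$\Theta\Big(\min\Big\{\sqrt{PT},\;T\sqrt{\tfrac{\log(W\log T)}{\log T}}\Big\}\Big)$$
for all $1\le P\le 2T$ and $1\le W\le T$. In particular, when every fixed decision sees a total change of at most one, the violation can be of order $T\sqrt{\log\log T/\log T}$, and no more. If the losses obey the same variation budget, one learner attains the rate for both dynamic regret and violation, without the Slater condition. In fixed dimension $p$, with unrestricted path length, the minimax violation is $\Theta(T^{p/(p+1)}W^{1/(p+1)})$, and the algorithm of Wang, Yan, and Liu attains it.

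## 1 Introduction

In Online Convex Optimization (OCO) with time-varying constraints, a learner commits to a decision before it sees the current loss and constraint. It is judged by its *dynamic regret* against the per-slot optimal solutions and by its *hard constraint violation*, the sum of the positive parts of the constraint values. Both can grow linearly unless the environment changes slowly. Every guarantee therefore depends on how change is measured.

The COLDQ algorithm of Wang, Yan, and Liu (2025) has $\mathcal O(T^{(1+V_x)/2})$ dynamic regret and $\mathcal O(T^{V_g})$ hard violation. Here $T^{V_x}$ bounds the path length of the benchmark, and $T^{V_g}$ bounds
$$C(g)=\sum_{t=2}^T\max_{x\in\mathcal X}|g_t(x)-g_{t-1}(x)|.$$
The violation bound becomes $\mathcal O(1)$ at $V_g=0$.

This measure charges each slot at its own worst decision, so it adds up changes that no single decision experiences. Consider $g_t(x)=\max_{s\le t}[x^s]_+$ on the unit ball of $\mathbb R^T$, where one new requirement arrives per slot. Then $C(g)=T-1$, although the constraint value at any fixed decision changes by at most one in total. Exchanging the sum and the maximum removes this overcounting:
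$$W(g)=\max_{x\in\mathcal X}\sum_{t=2}^T|g_t(x)-g_{t-1}(x)|.$$
Always $W(g)\le C(g)$. The two agree for additive perturbations $g_t=g+b_t$, as in the job scheduling application of COLDQ.

This leads to the question of this paper: *Can the violation be controlled by the change that each decision actually experiences, and at what rate?* We show that $W(g)=\mathcal O(1)$ gives sublinear violation in every dimension, but that in high dimension the saving is only logarithmic.

**Contributions.**

- We construct constraints of pointwise variation at most $W$ on which every learner has violation $\Omega(\min\{\sqrt{PT},\rho T\})$, where $\rho=\sqrt{\log(W\log T)/\log T}$. The bound holds with zero losses and full information.
- We prove a matching upper bound in every dimension. The main step shows that the horizon splits into $(16W/\epsilon)^{\mathcal O(1/\epsilon^2)}$ intervals, on each of which one decision is $\epsilon$-feasible and $\epsilon$-optimal. This number depends on neither the horizon nor the dimension.
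- We find the minimax violation in each fixed dimension and show that COLDQ attains it.

| Reference | Dimension | Budgets | Hard violation |
|---|---|---|---|
| Wang, Yan, and Liu (2025) | any | $C(g)$ | $\mathcal O(1+C(g))$ |
| Supantha and Sinha (2025) | any | $P$ | $\mathcal O(\sqrt{PT})$ |
| This work | any | $P,W$ | $\mathcal O(\min\{\sqrt{PT},\rho T\})$ |
| This work | $p\ge5T$ | $P,W$ | $\Omega(\min\{\sqrt{PT},\rho T\})$ |
| This work | fixed $p$ | $W$ | $\Theta(T^{p/(p+1)}W^{1/(p+1)})$ |

Table 1: Violation bounds that do not assume a common feasible point.

## 2 Related Work

### 2.1 OCO with a Common Feasible Point

When one decision satisfies all constraints, Guo et al. (2022) obtained $\mathcal O(\sqrt T)$ static regret with $\mathcal O(T^{3/4})$ hard violation. Sinha and Vaze (2024) reduced the violation to $\mathcal O(\sqrt T\log T)$ and gave an $\Omega(\sqrt T)$ lower bound in high dimension. Later work uses the geometry of nested feasible sets to obtain dimension-dependent improvements (Balasundaram, Mahendran, and Vaze 2026; Sarkar and Chakrabartty 2026).

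In that setting a learner may replace $g_t$ by $\max_{s\le t}[g_s]_+$, which is monotone in $t$ and has bounded pointwise variation. Bounded pointwise variation can thus be viewed as a relaxation of common feasibility.

### 2.2 OCO with Variation Budgets

Zinkevich (2003) introduced path-length bounds, and Besbes, Gur, and Zeevi (2015) studied the budget $C(f)$ for losses. Chen, Wang, and Wang (2019) modeled local changes by replacing the maximum over decisions with an integral norm. They found a curse of dimensionality under noisy feedback.

For constraints, Q. Liu et al. (2021), Wang, Yan, and Liu (2025), and X. Liu et al. (2026) measure each change in the supremum norm. Supantha and Sinha (2025) obtained $\mathcal O(\sqrt{(1+P)T})$ dynamic regret and hard violation with no variation budget on the constraints.

**Comparisons.** We know of no earlier minimax bounds in terms of $W(g)$. Three points relate our results to prior work.

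- At $W=1$ and $P$ of order $T$, neither earlier bound in Table 1 is sublinear in high dimension. The lower bound suggested by the common-feasibility setting is only $\sqrt T$. We close this gap up to a universal constant.
- The upper bound in fixed dimension uses a volume argument in the spirit of Chen, Wang, and Wang (2019). The lower bound must control the variation at *every* decision, which an integral budget does not require.
- We borrow several ideas. Maxima of coordinate functions are classical hard instances (Nemirovski 1994), and Bubeck et al. (2019) hide their later pieces behind a "wall" function. We also use heavy paths (Sleator and Tarjan 1983) and the switching subgradient method (Polyak 1967). The comparison with an independent copy in Lemma 2 resembles tracing arguments in privacy (Dwork et al. 2015).

## 3 Constrained Online Convex Optimization

At each slot $t=1,\dots,T$, the learner selects $x_t\in\mathcal X\subseteq\mathbb R^p$. It then observes a loss $f_t$ and a constraint $g_t$. We write $x^i$ for the $i$-th coordinate of $x$, and logarithms are natural.

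### 3.1 Assumptions

**Assumption 1.** *The set $\mathcal X$ is the closed Euclidean unit ball.*

**Assumption 2.** *The functions $f_t,g_t:\mathbb R^p\to\mathbb R$ are convex and $1$-Lipschitz.*

**Assumption 3.** *Each set $\mathcal S_t=\{x\in\mathcal X:g_t(x)\le0\}$ is nonempty.*

A convex $1$-Lipschitz function on $\mathcal X$ extends to one on $\mathbb R^p$, so the global form of Assumption 2 loses nothing. We assume neither the Slater condition nor a common feasible point. For $N$ constraints, our upper bounds apply to $\frac1N\sum_n[g_t^n]_+$, at the cost of a factor $N$ in the violation.

### 3.2 Performance Metrics

With $x_t^\star\in\arg\min_{x\in\mathcal S_t}f_t(x)$, let
$$\mathrm{REG}_{\rm d}(T)=\sum_{t=1}^T\big[f_t(x_t)-f_t(x_t^\star)\big],\qquad \mathrm{VIO}_{\rm h}(T)=\sum_{t=1}^T[g_t(x_t)]_+ .$$
Both are at most $2T$. Our upper bounds hold for every realized sequence. Our lower bounds use sequences fixed in advance, and apply to randomized learners that see all past functions in full.

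### 3.3 Variation Measures

Throughout, $T\ge16$, $1\le P\le2T$, and $1\le W\le T$ are known to the learner. Let $\mathcal I(P,W)$ be the class of instances satisfying Assumptions 1–3 for which $W(f)\le W$, $W(g)\le W$, and some choice of minimizers has
$$\sum_{t=2}^T\|x_t^\star-x_{t-1}^\star\|\le P .$$
Ties among minimizers are thus resolved by the shortest path, as in Supantha and Sinha (2025). The value $P=2T$ imposes no restriction. Define
$$\rho=\sqrt{\frac{\log(W\log T)}{\log T}},\qquad \Psi=\min\{\sqrt{PT},\,\rho T\}.$$

## 4 Hard Instances from a Doubly-Shielded Tree

A hard instance must surprise the learner at every slot, while each fixed decision notices almost none of the changes. We arrange the changes on a tree, so that at any fixed decision nearly all of them are hidden inside a maximum.

### 4.1 Doubly-Shielded Tree

Take a finite tree with root $o$ in which each node has at most $b$ children. Write $v\preceq w$ if $v$ is $w$ or an ancestor of $w$. Let $v^-$ be the parent of $v$, with $o^-=o$. Fix $a>0$, and give each node two numbers $r_v\ge0$ and $\phi_v$ such that
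$$\sum_v r_v^2\le1,\qquad \phi_v\ge0,\qquad|\phi_v-a|\le r_v. \tag{1}$$
For $v\preceq w$, define the *shield*
$$R_v(w)=\Big(\sum_{q\succ v,\ q\not\preceq w}r_q^2\Big)^{1/2}.$$
This is the norm of $r$ on the nodes strictly below $v$ that lie off the path to $w$. Set
$$y_v(w)=\phi_v+7R_{v^-}(w)+7R_v(w),\qquad h(w)=\max_{v\preceq w}y_v(w). \tag{2}$$

**Lemma 1.** *Under (1),*
$$\sum_{w\ne o}|h(w)-h(w^-)|\le121\,(1+ab).$$

The bound is independent of the depth and the size of the tree.

### 4.2 Construction Intuition

Each node will own a block of coordinates, and $r_v$ will be the norm of a decision on that block. A decision then determines a *heavy path*, which always enters the subtree of largest norm.

Suppose the path to $w$ leaves the heavy path at a node $c$. The shield $R_{c^-}$ contains the heavier sibling subtree. This makes $y_c$ dominate every deeper term, so the values $\phi_v$ below $c$ are invisible. The second shield in (2) also hides $y_c$ behind its parent's term, except at levels where the remaining norm is below $a$ and drops by a constant factor. Those levels contribute a geometric series.

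### 4.3 The Hard Instance

Set
$$b=\big\lceil(W\log T)^{1/3}\big\rceil,\quad L=\Big\lceil\frac{\log T}{\log b}\Big\rceil,\quad k=\max\Big\{L,\Big\lceil\frac{2T}{P}\Big\rceil\Big\},\quad a=\frac1{\sqrt{2k}}. \tag{3}$$
From the complete $b$-ary tree of depth $L$, keep the first $n=\lceil T/k\rceil$ leaves and their ancestors. Number these leaves $1,\dots,n$ from left to right.

An internal node $v$ owns one coordinate $x^v$. A leaf $\ell$ owns $k$ coordinates $x^{\ell,1},\dots,x^{\ell,k}$. Let $r_v$ be the norm of $x$ on the block of $v$. Draw independent uniform signs $\sigma_{\ell,i}$, and put
$$\phi_v=[a-x^v]_+\quad(v\text{ internal}),\qquad \phi_\ell^j=\max_{i\le j}\,[a-\sigma_{\ell,i}x^{\ell,i}]_+\quad(1\le j\le k).$$
Let $h^j(w;x)$ be the value (2) when each leaf $\ell$ uses $\phi_\ell^j$. At slot $t=(\ell-1)k+j\le T$, the instance is
$$f_t\equiv0,\qquad g_t(x)=\frac{h^j(\ell;x)}{1500}. \tag{4}$$

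**Theorem 1.** *Let $p\ge5T$. For every learner, some instance in $\mathcal I(P,W)$ with zero losses has*
$$\mathbb E\,\mathrm{VIO}_{\rm h}(T)\ge\Psi/5000 .$$
*Some instance in $\mathcal I(P,W)$ with $g_t\equiv0$ has $\mathbb E\,\mathrm{REG}_{\rm d}(T)\ge\Psi/5000$.*

The constraints (4) are nonnegative. The bound therefore also holds for the soft violation $[\sum_tg_t(x_t)]_+$.

## 5 Matching Performance Bounds

### 5.1 Preliminary Analysis

Pointwise variation restricts only function values, and a subgradient at a fixed point may change at every slot. The next lemma shows that an *approximate* subgradient can be chosen to change rarely. Say that functions $h_t$, $t\in I$, *share a $\delta$-subgradient at $z$* if some $s$ with $\|s\|\le1$ satisfies
$$h_t(z)-h_t(u)\le\langle s,z-u\rangle+\delta\qquad\text{for all }t\in I,\ u\in\mathcal X. \tag{5}$$

**Lemma 2.** *Let $h_1,\dots,h_T$ be convex and $1$-Lipschitz with $W(h)\le W$. Let $0<\delta<1$ and $\|z\|\le1-\delta$. Every interval of slots splits into at most $2500\,W^3/\delta^7$ intervals, on each of which the functions share a $\delta$-subgradient at $z$.*

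Lemma 2 lets us run one step of a subgradient method for many slots at once, at the price of polynomial branching. Running $\mathcal O(1/\epsilon^2)$ steps gives the following theorem.

**Theorem 2.** *For every instance in $\mathcal I(P,W)$ and every $0<\epsilon\le1$, the horizon splits into at most*
$$(16W/\epsilon)^{120/\epsilon^2}$$
*intervals $I$, each with a point $z_I\in\mathcal X$ such that*
$$g_t(z_I)\le\epsilon\quad\text{and}\quad f_t(z_I)\le f_t(x_t^\star)+\epsilon\qquad\text{for all }t\in I .$$

### 5.2 Bounding Dynamic Regret and Hard Constraint Violation

The learner does not have to find this partition. It only has to compete with a comparator that rarely moves and violates each constraint by at most $\epsilon$.

**Algorithm 1** (Penalized gradient descent with a tolerance)

1. Set $\epsilon=16\rho$ and $x_1=0$. At each slot $t$, do the following.
2. Play $x_t$, and observe a subgradient $s_t$ of $f_t+\epsilon^{-1}[g_t-\epsilon]_+$ at $x_t$.
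3. Let $x_{t+1}$ be the projection of $x_t-\epsilon T^{-1/4}s_t$ onto $\mathcal X$.

**Theorem 3.** *In every dimension and on every instance in $\mathcal I(P,W)$, Algorithm 1 has*
$$\mathrm{REG}_{\rm d}(T)\le32\rho T,\qquad \mathrm{VIO}_{\rm h}(T)\le64\rho T .$$

If only the violation matters, the learner can replace the losses by zero. No assumption on $W(f)$ is then needed.

### 5.3 Fixed-Dimension Case

In fixed dimension, a large change of a Lipschitz function affects a set of large volume. This bounds $C(g)$ in terms of $W(g)$. A space-filling construction shows that no learner can exploit convexity to do better.

**Theorem 4.** *Under Assumptions 1–3 and $W(g)\le W$, COLDQ has*
$$\mathrm{VIO}_{\rm h}(T)=\mathcal O\big(T^{\frac p{p+1}}W^{\frac1{p+1}}\big).$$
*Conversely, for each $p\ge1$ there is $c_p>0$ such that every learner has $\mathbb E\,\mathrm{VIO}_{\rm h}(T)\ge c_p\,T^{\frac p{p+1}}W^{\frac1{p+1}}$ on some instance in $\mathcal I(2T,W)$ with zero losses.*

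Already on an interval, pointwise variation one can force violation of order $\sqrt T$.

### 5.4 Minimax Regret and Constraint Violation

Run Algorithm 1 if $\rho T\le\sqrt{PT}$, and the learner of Lemma 4 in Appendix A otherwise. Theorems 1 and 3 then give the minimax rate.

**Corollary 1 (High Dimension).** *In every dimension, one deterministic learner has $\mathrm{REG}_{\rm d}(T)\le32\Psi$ and $\mathrm{VIO}_{\rm h}(T)\le64\Psi$ on $\mathcal I(P,W)$. For $p\ge5T$, each bound is optimal up to a universal constant, even if the other metric is ignored.*

Substituting powers of $T$ expresses this in the style of the COLDQ bounds.

**Corollary 2 (Polynomial Budgets).** *Let $p\ge5T$, $P=T^{V_x}$, and $W=T^{U}$, for fixed $V_x,U\in[0,1]$. As $T\to\infty$, the minimax hard violation is*
$$\Theta\big(T^{\frac{1+V_x}2}\big)\ \text{ if }V_x<1,\qquad \Theta\Big(T\sqrt{U+\tfrac{\log\log T}{\log T}}\Big)\ \text{ if }V_x=1 .$$

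For $V_x<1$, the bound of Supantha and Sinha (2025) thus cannot be improved even at $W=1$. For $V_x=1$, every exponent $U>0$ permits linear violation, with slope of order $\sqrt U$.

*Remark.* The upper bound uses the interior of the ball. On the probability simplex in $\mathbb R^T$, take $g_t(x)=1-x^{\pi(t)}$ for a uniformly random permutation $\pi$. Then $W(g)\le2$. Since $\mathbb E\,x_t^{\pi(t)}\le1/(T-t+1)$, the expected violation is at least $T-1-\log T$.

## 6 Conclusions

We determined what remains of the COLDQ guarantee when the sum and the maximum in its variation measure are exchanged. Constant violation is lost in every dimension. COLDQ remains optimal in fixed dimension with unrestricted path length, while in high dimension the optimal rate is $\min\{\sqrt{PT},\rho T\}$. We did not optimize constants. Since $c_p$ decays with $p$, the exact rate for dimensions that grow more slowly than $T$ remains open.

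# Appendix

## A Auxiliary Lemmas

Both lemmas are known. We prove the versions that we use.

**Lemma 3** (Zinkevich 2003). *Let $l_t$ be convex and $\Lambda$-Lipschitz. Run projected subgradient descent on $\mathcal X$ with step $\eta$ from $x_1=0$. For any $z_1,\dots,z_T\in\mathcal X$ of path length at most $Z$,*
$$\sum_{t=1}^T[l_t(x_t)-l_t(z_t)]\le\frac{1+4Z}{2\eta}+\frac{\eta\Lambda^2T}2 .$$

*Proof:* Convexity and nonexpansiveness of the projection give
$$2\eta[l_t(x_t)-l_t(z_t)]\le\|x_t-z_t\|^2-\|x_{t+1}-z_t\|^2+\eta^2\Lambda^2 .$$
Sum over $t$, using $\|x_1-z_1\|\le1$ and $\|x_t-z_t\|^2-\|x_t-z_{t-1}\|^2\le4\|z_t-z_{t-1}\|$. ∎

**Lemma 4** (after Supantha and Sinha 2025). *On $\mathcal I(P,W)$, projected subgradient descent on $l_t=f_t+2\operatorname{dist}(\cdot,\mathcal S_t)$, with step $\frac13\sqrt{5P/T}$, has dynamic regret and hard violation at most $7\sqrt{PT}$.*

*Proof:* Let $d_t=\operatorname{dist}(x_t,\mathcal S_t)$. Comparing $x_t$ with its projection onto $\mathcal S_t$ gives $f_t(x_t)\ge f_t(x_t^\star)-d_t$ and $[g_t(x_t)]_+\le d_t$. Hence $l_t(x_t)-l_t(x_t^\star)$ bounds both $f_t(x_t)-f_t(x_t^\star)$ and $[g_t(x_t)]_+$. Apply Lemma 3 with $\Lambda=3$ and $1+4Z\le5P$. ∎

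## B Proof of Lemma 1

*Proof:* Let $S_v$ be the norm of $r$ on the subtree rooted at $v$, including $v$. Define the heavy path $o=v_0,v_1,\dots,v_m$ by taking $v_{i+1}$ to be a child of $v_i$ with largest $S$, until a leaf is reached. Call the other children of $v_i$ *light*.

Let $D_i$ be the norm of $r$ on the nodes strictly below $v_i$. Then $1\ge D_0\ge\dots\ge D_m=0$, and
$$S_c^2\le D_i^2/2\qquad\text{for each light child }c\text{ of }v_i. \tag{6}$$
Note also that $R_v(w)$ does not increase as $v$ moves down the path to $w$.

**Step 1: the shields have small total variation.** For $i<m$, let $\mathcal A_i$ consist of $v_{i+1}$ and the subtrees of the light children of $v_i$. These sets partition the non-root nodes. For $w\in\mathcal A_i$, put $\theta_w=\sqrt2\,r_w^2/D_i$, or $\theta_w=0$ if $D_i=0$.

Let $w\in\mathcal A_i$ and $j\le i$. The path to $w^-$ either ends at $v_i$ or continues into one light subtree. By (6), $R_{v_j}(w^-)\ge D_i/\sqrt2$. Since $R_{v_j}(w^-)^2-R_{v_j}(w)^2=r_w^2$,
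$$0\le R_{v_j}(w^-)-R_{v_j}(w)\le\theta_w. \tag{7}$$
Moreover, $\sum_{w\in\mathcal A_i}r_w^2=D_i^2-D_{i+1}^2\le2D_i(D_i-D_{i+1})$, so
$$\sum_{w\ne o}\theta_w\le2\sqrt2\,D_0\le3D_0\le3. \tag{8}$$
The same argument applies to the subtree rooted at any node $c$, with its own heavy path. Taking $j=0$ there gives
$$\sum_{w\succ c}|R_c(w)-R_c(w^-)|\le3S_c. \tag{9}$$

**Step 2: the terms on the heavy path.** Let $\bar h(w)=\max\{y_{v_j}(w):v_j\preceq w\}$ and $\Delta_w=\bar h(w)-\bar h(w^-)$.

If $w$ is off the heavy path, both maxima run over the same indices. Then $|\Delta_w|\le14\theta_w$ by (7).

If $w$ is on the heavy path, the maximum gains one index. Then $\Delta_w\ge-14\theta_w$, so $|\Delta_w|\le\Delta_w+28\theta_w$. These $\Delta_w$ telescope to at most $16$, because every term $y_v(w)$ lies in $[a-1,a+15]$. With (8),
$$\sum_{w\ne o}|\Delta_w|\le16+28\cdot3=100. \tag{10}$$

**Step 3: the other terms are mostly hidden.** On the heavy path, $h=\bar h$. Now let $c$ be a light child of $v_i$, and let $w\succeq c$. By (6),
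$$R_c(w)\le D_i/\sqrt2,\qquad R_{v_i}(w)^2=R_c(w)^2+D_i^2-S_c^2\ge R_c(w)^2+D_i^2/2 .$$
The function $s\mapsto\sqrt{s^2+D_i^2/2}-s$ is nonincreasing. Hence
$$7\,[R_{v_i}(w)-R_c(w)]\ge7(1-1/\sqrt2)D_i\ge2D_i. \tag{11}$$

For $c\prec v\preceq w$, both shields in $y_v(w)$ are at most $R_c(w)$. By (1) and (11), $y_c(w)-y_v(w)\ge2D_i-r_c-r_v\ge0$. Therefore
$$h(w)=\max\{\bar h(w),\,y_c(w)\}. \tag{12}$$

Put $\mu_i=\min\{a,r_{v_i}\}$. By (1), $\phi_{v_i}\ge a-\mu_i$ and $\phi_c\le a+D_i$. Using $R_{v_i^-}(w)\ge R_{v_i}(w)$ and (11),
$$y_c(w)-y_{v_i}(w)=\phi_c-\phi_{v_i}-7\,[R_{v_i^-}(w)-R_c(w)]\le\mu_i-D_i. \tag{13}$$
Call $i<m$ *exceptional* if $\mu_i>D_i$. If $i$ is not exceptional, (12) and (13) show that $h=\bar h$ on $\mathcal A_i$.

**Step 4: the exceptional levels.** Let $i$ be exceptional and let $c$ be a light child of $v_i$. By (12) and (13), the edge into $c$ contributes at most $|\Delta_c|+\mu_i$. For $w\succ c$, (7) and (12) give
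$$|h(w)-h(w^-)|\le|\Delta_w|+7\theta_w+7|R_c(w)-R_c(w^-)| .$$
By (9), the last terms sum over $w\succ c$ to at most $21S_c\le21\mu_i$. Combining these estimates with (8) and (10),
$$\sum_{w\ne o}|h(w)-h(w^-)|\le121+22\,b\sum_{i\text{ exceptional}}\mu_i. \tag{14}$$

The first exceptional index has $D_i<\mu_i\le a$. If $i<i'$ are consecutive exceptional indices, then $r_{v_{i'}}^2+D_{i'}^2\le D_i^2$ and $D_{i'}<r_{v_{i'}}$. Hence $\mu_{i'}\le D_i$ and $D_{i'}\le D_i/\sqrt2$. The last sum in (14) is therefore at most $a+a/(1-1/\sqrt2)\le5a$, which proves the lemma. ∎

## C Proof of Theorem 1

*Proof:* We show that (4) belongs to $\mathcal I(P,W)$ for every choice of signs, and then bound the violation.

**Parameters.** From (3), $2\le b\le2(W\log T)^{1/3}$ and $n\le T\le b^L$. Also $L\le T$ and $k\le2T$. The leaves own $nk\le3T$ coordinates, and there are at most $\sum_{i=1}^L\lceil n/b^i\rceil\le n+L\le2T$ internal nodes. Thus $p\ge5T$ suffices. Since $k\ge L\ge\log T/\log b$,
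$$ab\le\sqrt{\frac{b^2\log b}{2\log T}}\le\sqrt{\frac{b^3}{2\log T}}\le2\sqrt W. \tag{15}$$

**Feasibility and path length.** As functions of $x$, each $\phi$ and each shield is nonnegative, convex, and $1$-Lipschitz. So $h^j(w;\cdot)$ is nonnegative, convex, and $15$-Lipschitz.

For a leaf $\ell$, define $u_\ell$ to be $a$ on the $L$ internal ancestors of $\ell$, to be $a\sigma_{\ell,i}$ on coordinate $(\ell,i)$, and to be zero elsewhere. Then $\|u_\ell\|^2=(L+k)a^2\le1$, and $h^j(\ell;u_\ell)=0$ for all $j$. We may take $x_t^\star=u_\ell$ during the slots of leaf $\ell$. This sequence has path length at most $2(n-1)\le2T/k\le P$.

**Pointwise variation.** Fix $x\in\mathcal X$. Each $\phi$ is a $1$-Lipschitz function of its own block and equals $a$ at zero, so (1) holds. Let $E_j$ be the edge sum in Lemma 1 for $h^j(\cdot\,;x)$. At internal nodes, $h^j$ does not depend on $j$.

Within leaf $\ell$, the value $h^j(\ell;x)$ is nondecreasing in $j$. Its variation is therefore at most
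$$|h^k(\ell;x)-h^k(\ell^-;x)|+|h^1(\ell;x)-h^1(\ell^-;x)| .$$
These terms total at most $E_1+E_k$.

Bound the jump from $h^k(\ell;x)$ to $h^1(\ell+1;x)$ along the tree path between the two leaves, using $h^k$ on the way up and $h^1$ on the way down. Over all $\ell$, each edge is climbed at most once and descended at most once. The jumps also total at most $E_1+E_k$. By Lemma 1 and (15),
$$W(g)\le\frac{4\cdot121\,(1+2\sqrt W)}{1500}\le W .$$

**Violation.** At slot $t=(\ell-1)k+j$,
$$1500\,g_t(x_t)\ge a-\sigma_{\ell,j}\,x_t^{\ell,j}.$$
The sign $\sigma_{\ell,j}$ appears in no earlier function, so it is independent of $x_t$. Hence $\mathbb E\,\mathrm{VIO}_{\rm h}(T)\ge aT/1500$.

Since $\rho^2\le2$, we have $L\le1+3/\rho^2\le5/\rho^2$. Also $\lceil2T/P\rceil\le4T/P$. Thus $aT\ge\Psi/\sqrt{10}$, and the expected violation is at least $\Psi/5000$. Some fixed choice of signs attains at least this average.

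For the regret bound, exchange $f_t$ and $g_t$ in (4). The same points $u_\ell$ are minimizers with value zero, and the same calculation applies. ∎

## D Proof of Lemma 2

*Proof:* Call an interval *good* if its functions share a $\delta$-subgradient at $z$, and *bad* otherwise. Single slots are good. Partition the given interval from left to right into longest good intervals, and let $m$ be their number. The union of two consecutive pieces is bad. So there are $n=\lfloor m/2\rfloor$ disjoint bad intervals $I_1,\dots,I_n$. We may assume $n\ge1$.

**Step 1: a witness for each bad interval.** Let $\mathcal K_j$ be the convex hull of the compact set
$$\{(h_t(z)-h_t(u),\,u-z):t\in I_j,\ u\in\mathcal X\}.$$
Since $I_j$ is bad, $\min_{\|s\|\le1}\max_{(c,d)\in\mathcal K_j}(c+\langle s,d\rangle)>\delta$. By the minimax theorem for a bilinear game on compact convex sets, some $(c,d)\in\mathcal K_j$ has $c-\|d\|>\delta$. Equivalently, some finitely supported random pair $(t_j,u_j)\in I_j\times\mathcal X$ satisfies
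$$\mathbb E[h_{t_j}(z)-h_{t_j}(u_j)]-\|\mathbb Eu_j-z\|>\delta. \tag{16}$$

Draw these pairs independently. Let $t_j'$ be a copy of $t_j$, independent of everything else. Put $\xi_j=u_j-\mathbb Eu_j$, so that $\|\xi_j\|\le2$ and $\mathbb E\|\xi_j\|^2\le1$. Define
$$\lambda=\tfrac14\delta^{4/3}n^{-2/3},\qquad Y=z+\lambda\sum_{j=1}^n\xi_j,\qquad Y_j=Y-\lambda\xi_j .$$
Then $\mathbb E\|Y_j-z\|\le\lambda\sqrt n\le\delta/4$.

**Step 2: the single point $Y$ sees a change in every bad interval.** We have $Y=(1-\lambda)Y_j+\lambda(Y_j+\xi_j)$ and $Y_j+\xi_j=u_j+(Y_j-z)+(z-\mathbb Eu_j)$. Convexity and the Lipschitz property give
$$h_{t_j}(Y)-h_{t_j}(Y_j)\le\lambda\Big[h_{t_j}(u_j)-h_{t_j}(z)+\|z-\mathbb Eu_j\|+2\|Y_j-z\|\Big].$$
By (16), the right side has expectation at most $-\lambda\delta/2$.

The vector $\xi_j$ is centered and independent of $(t_j',Y_j)$. Also, $Y_j$ is independent of both $t_j$ and $t_j'$. Jensen's inequality yields
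$$\mathbb Eh_{t_j'}(Y)\ge\mathbb Eh_{t_j'}(Y_j)=\mathbb Eh_{t_j}(Y_j).$$
Summing over $j$,
$$\mathbb E\sum_{j=1}^n\big[h_{t_j'}(Y)-h_{t_j}(Y)\big]\ge\frac{n\lambda\delta}2. \tag{17}$$

**Step 3: comparison with the budget.** The intervals $I_j$ are disjoint. At any point of $\mathcal X$, the sum in (17) is therefore at most $W$, whatever the indices are. At $Y$ it is at most $W+2n\operatorname{dist}(Y,\mathcal X)$. Since $\|z\|\le1-\delta$,
$$\operatorname{dist}(Y,\mathcal X)\le[\|Y-z\|-\delta]_+\le\|Y-z\|^4/\delta^3 .$$
Independence and centering give
$$\mathbb E\Big\|\sum_j\xi_j\Big\|^4=\sum_j\mathbb E\|\xi_j\|^4+\sum_{i\ne j}\mathbb E\big[\|\xi_i\|^2\|\xi_j\|^2+2\langle\xi_i,\xi_j\rangle^2\big]\le4n+3n(n-1)\le4n^2 .$$
Consequently,
$$\frac{n\lambda\delta}2\le W+\frac{8n^3\lambda^4}{\delta^3}=W+\frac{n\lambda\delta}8 .$$
This says $W\ge\frac3{32}n^{1/3}\delta^{7/3}$. Hence $n\le1214\,W^3/\delta^7$, and $m\le2n+1\le2500\,W^3/\delta^7$. ∎

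## E Proof of Theorem 2

*Proof:* Put $\delta=\epsilon/4$ and $M=\lceil\delta^{-2}\rceil$. We refine a partition $M$ times, and each interval carries a current point in $(1-\delta)\mathcal X$. Initially the whole horizon carries $z_0=0$.

Given an interval with point $z_i$, split it into subintervals $J$ on which three conditions hold:

1. The $f_t$ share a $\delta$-subgradient at $z_i$.
2. The $g_t$ share a $\delta$-subgradient at $z_i$.
3. The values $g_t(z_i)$ differ from one another by at most $\delta$.

Lemma 2 handles the first two conditions. A greedy partition handles the third with at most $1+W/\delta$ pieces. The common refinement uses the union of the cut points, so its number of pieces is at most
$$5000\,W^3/\delta^7+1+W/\delta\le(4W/\delta)^7 .$$

If $\min_{t\in J}g_t(z_i)>3\delta$, make a *constraint step* on $J$, with $s_i$ the vector shared by the $g_t$. Otherwise make a *loss step*, with $s_i$ the vector shared by the $f_t$. In a loss step, $g_t(z_i)\le4\delta$ throughout $J$. In either case, $J$ carries the projection $z_{i+1}$ of $z_i-\delta s_i$ onto $(1-\delta)\mathcal X$.

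Since $M\le17/\epsilon^2$, the final partition has at most $(4W/\delta)^{7M}\le(16W/\epsilon)^{120/\epsilon^2}$ intervals.

Fix a final interval $I$. It has one history $(z_i,s_i)_{0\le i<M}$, common to all its slots. For $t\in I$, telescoping the squared distances to $(1-\delta)x_t^\star$ gives
$$\sum_{i<M}\langle s_i,z_i-(1-\delta)x_t^\star\rangle\le\frac1{2\delta}+\frac{\delta M}2\le\delta M .$$
Replacing $(1-\delta)x_t^\star$ by $x_t^\star$ adds at most $\delta M$. Applying (5) adds another $\delta M$. Since $g_t(x_t^\star)\le0$,
$$\sum_{\text{loss steps}}[f_t(z_i)-f_t(x_t^\star)]+\sum_{\text{constraint steps}}g_t(z_i)\le3\delta M .$$
Each term of the second sum exceeds $3\delta$. So there is at least one loss step, and the terms of the first sum average at most $3\delta$.

Let $z_I$ be the average of the $z_i$ over the loss steps. It does not depend on $t\in I$. By convexity, $f_t(z_I)\le f_t(x_t^\star)+3\delta$ and $g_t(z_I)\le4\delta$. ∎

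## F Proof of Theorem 3

*Proof:* If $\epsilon=16\rho>1$, the trivial bound $2T$ suffices. Let $\epsilon\le1$. Since $T\ge16$, we have $\log(W\log T)\ge1$. Hence $\epsilon\ge16/\sqrt{\log T}$ and $16W/\epsilon\le W\log T$. The number $K$ of intervals in Theorem 2 satisfies
$$\log K\le\frac{120}{256\rho^2}\log(W\log T)\le\tfrac12\log T .$$

Set $z_t=z_I$ for $t\in I$. This sequence has path length $Z\le2(K-1)$, so $1+4Z\le8\sqrt T$. The function $l_t=f_t+\epsilon^{-1}[g_t-\epsilon]_+$ is $(2/\epsilon)$-Lipschitz, and $l_t(z_t)=f_t(z_t)$. Lemma 3 with $\eta=\epsilon T^{-1/4}$ gives
$$\sum_t[f_t(x_t)-f_t(z_t)]+\frac1\epsilon\sum_t[g_t(x_t)-\epsilon]_+\le\frac{6T^{3/4}}\epsilon\le\epsilon T. \tag{18}$$
The last step uses $\epsilon^2T^{1/4}\ge256\,T^{1/4}/\log T\ge64$.

Dropping the second sum in (18) and using $f_t(z_t)\le f_t(x_t^\star)+\epsilon$ gives $\mathrm{REG}_{\rm d}(T)\le2\epsilon T$. The first sum in (18) is at least $-2T$, so $\sum_t[g_t(x_t)-\epsilon]_+\le3\epsilon T$. Hence $\mathrm{VIO}_{\rm h}(T)\le4\epsilon T$. ∎

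## G Proof of Theorem 4

*Proof:* **Upper bound.** We use Theorem 2 of Wang, Yan, and Liu (2025), with the parameters of their Corollary 1. It gives $\mathrm{VIO}_{\rm h}(T)=\mathcal O(1+C(g))$ for COLDQ on a bounded convex domain, with Lipschitz convex losses and bounded convex constraints.

COLDQ uses $g_t$ only through $[g_t]_+$, and taking positive parts does not increase $W(g)$. We may therefore assume $0\le g_t\le2$ on $\mathcal X$.

Let $\Delta_t=\max_{x\in\mathcal X}|g_t(x)-g_{t-1}(x)|\le2$, attained at $z$, and put $\lambda=\Delta_t/8$. The ball $(1-\lambda)z+\lambda\mathcal X$ lies in $\mathcal X$, within distance $2\lambda$ of $z$. On this ball, $|g_t-g_{t-1}|\ge\Delta_t/2$. Averaging the pointwise variation over $\mathcal X$ gives
$$\sum_{t=2}^T\frac{\Delta_t}2\Big(\frac{\Delta_t}8\Big)^p\le W .$$
By Hölder's inequality, $C(g)\le8\,T^{p/(p+1)}W^{1/(p+1)}$.

**Lower bound.** Take the centered cube of side $s_0=p^{-1/2}$, which lies in $\mathcal X$. Its closed dyadic subcubes at level $i$ have side $s_i=s_02^{-i}$. Put
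$$L=\Big\lfloor\frac{\log_2(T/W)}{p+1}\Big\rfloor,\qquad m=\lceil T2^{-pL}\rceil,\qquad \omega_i=\frac12+\frac1{2(i+1)} .$$
Visit the level-$L$ cubes in depth-first order, for $m$ slots each, and stop at slot $T$.

At slot $t$, let $Q_0\supset\dots\supset Q_L$ be the current cubes. Let $c$ be the center of $Q_L$, and let $d_i(x)$ be the $\ell_\infty$ distance from $x$ to $Q_i$. With a fresh uniform sign $\sigma_t$, define
$$y_i=\omega_id_i(x)\quad(0\le i\le L),\qquad y_{L+1}=\frac14\Big(\frac{s_L}2-\sigma_t(x^1-c^1)\Big),\qquad \tilde g_t(x)=\max_{i\le L+1}y_i .$$
This function is convex and $1$-Lipschitz. It vanishes on the face $x^1=c^1+\sigma_ts_L/2$ of $Q_L$. Since $\sigma_t$ is independent of $x_t$, we have $\mathbb E\,\tilde g_t(x_t)\ge s_L/8$.

To bound the variation, fix $x$ and write $\tilde g_t(x)=y_0+\sum_{i=1}^{L+1}e_i$, where
$$e_i=\max_{j\le i}y_j-\max_{j<i}y_j,\qquad 0\le e_i\le[y_i-y_{i-1}]_+ .$$
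The term $y_0$ is constant in time.

For $1\le i\le L$, the term $e_i$ depends only on $Q_i$, and each cube is current during a single interval of slots. So the variation of $e_i$ is at most twice the sum of its values over the level-$i$ cubes. Since $d_{i-1}\ge d_i-s_i$,
$$y_i-y_{i-1}\le s_i-\frac{d_i}{2i(i+1)} .$$
Thus $e_i\le s_i$, and $e_i=0$ unless $d_i<2i(i+1)s_i$. At most $(2i+1)^{2p}$ cubes meet this condition. These levels together contribute at most $2\sum_{i\ge1}(2i+1)^{2p}2^{-i}$, a finite constant depending only on $p$.

For the last term, $y_{L+1}\le(s_L+d_L)/4$ and $y_L\ge d_L/2$. Hence $e_{L+1}\le[s_L-d_L]_+/4$, which is nonzero for at most $3^p$ cubes. Its variation is at most $3^pms_L/2$. Since $2^{pL}\le T$,
$$ms_L\le2T\,2^{-(p+1)L}\le2^{p+2}W .$$

It follows that $W(\tilde g)\le A_pW$ for a constant $A_p\ge1$ depending only on $p$. Take $f_t\equiv0$ and $g_t=\tilde g_t/A_p$. This instance lies in $\mathcal I(2T,W)$, and
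$$\mathbb E\,\mathrm{VIO}_{\rm h}(T)\ge\frac{Ts_L}{8A_p}\ge\frac{T^{p/(p+1)}W^{1/(p+1)}}{8A_p\sqrt p}.$$
Some fixed choice of signs attains at least this average. ∎
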